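\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bK}{\mathbb K}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\f}{\varphi}
\newcommand{\ep}{\epsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\sgn}{sgn}

\title{Null-controllability for the beam equation with structural damping
and a rough coefficient: the sharp H\"older threshold and the generic
minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
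Let $A=-\partial_x(a\,\partial_x)$ on $(0,\pi)$, where $a\geq1$ is bounded,
with Dirichlet conditions or, modulo constants, Neumann conditions. Let
$0<\al<1$ and $0<\rho<2$. For $a\equiv1$, Avdonin and Edward proved that
$$u_{tt}+A^2u+\rho A^\al u_t=0$$
is null-controllable in any time by one boundary control. We determine how
rough $a$ can be. If $\al\geq1/2$, the result holds for every measurable $a$.
If $\al<1/2$, it holds when $a$ is H\"older continuous of order greater than
$1-2\al$, and there are coefficients, H\"older of every order less than
$1-2\al$, for which it fails in every time. In the critical class
$|a(x)-a(y)|\leq\ell|x-y|^{1-2\al}$, the minimal control time is at most
$$\frac{\ell}{\pi\rho}\int_0^{\pi/2}t^{1-2\al}\sin t\,dt\
\int_0^\pi a(x)^{-1-\al}\,dx,$$
and equality holds for a Baire generic $a$ in the class.

Corresponding results are proven for controls at both ends and for interior
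controls.
\end{abstract}

\section{Introduction}

Let $a\in L^\infty(0,\pi)$ satisfy $a\geq1$. We call such a function a
\emph{coefficient}. Let $A$ be the self-adjoint operator
$-\partial_x(a\,\partial_x)$ in $L^2(0,\pi)$, with either Dirichlet or Neumann
conditions at both ends. Its positive eigenvalues $\om_1^2<\om_2^2<\dots$ are
simple, and we let $\f_1,\f_2,\dots$ be real orthonormal eigenfunctions. By the
min-max principle,
\begin{equation}\label{weyl}
n\leq\om_n\leq n\|a\|_\infty^{1/2}.
\end{equation}
For $p\in\bR$, let $X^p$ be the space of series $\sum_{n\geq1}u_n\f_n$ with
$\sum\om_n^{2p}|u_n|^2<\infty$. In the Neumann case we thus work modulo
constants. Throughout the paper,
$$0<\al<1,\qquad 0<\rho<2.$$

A \emph{control set} is a non-empty set $S=\Gamma\cup\cO$, where
$\Gamma\subset\{0,\pi\}$ and $\cO\subset(0,\pi)$ is open. We will study the
structurally damped beam equation
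\begin{equation}\label{beam}
u_{tt}+A^2u+\rho A^\al u_t=\mathbf 1_{\cO}F,\qquad
u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1.
\end{equation}
The conditions at an endpoint $y\in\{0,\pi\}$ are
\begin{equation}\label{dir}
u(y,t)=f_y(t),\qquad (au_x)_x(y,t)=g_y(t)
\end{equation}
in the Dirichlet case, and
\begin{equation}\label{neu}
(au_x)(y,t)=f_y(t),\qquad \big(a(au_x)_{xx}\big)(y,t)=g_y(t)
\end{equation}
in the Neumann case. If $y\notin\Gamma$, then $f_y=g_y=0$. If $y\in\Gamma$, we
may use both $f_y$ and $g_y$ as controls, or use one of them and set the other
to zero. Our results hold for each of these choices.

Solutions are defined by transposition, with $A^\al$ extended to $L^2(0,\pi)$
by duality. Pairing \eqref{beam} with $\f_n$ and applying Green's formula to
$A^2$, this means that $u=\sum u_n(t)\f_n$, where
\begin{equation}\label{modes}
u_n''+\rho\om_n^{2\al}u_n'+\om_n^4u_n
=\sum_{y\in\Gamma}\beta_{n,y}(\om_n^2f_y-g_y)+\int_\cO F\f_n\,dx.
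\end{equation}
Here $\beta_{n,0}=(a\f_n')(0)$, $\beta_{n,\pi}=-(a\f_n')(\pi)$ in the Dirichlet
case, and $\beta_{n,0}=-\f_n(0)$, $\beta_{n,\pi}=\f_n(\pi)$ in the Neumann case.
For $a\equiv1$ these are the weak solutions of Avdonin and Edward \cite{AE2},
whose integration by parts formulas show that the damping produces no boundary
term.

Fix any $p\in\bR$. The system is \emph{null-controllable in time $T$} if for
every $(u^0,u^1)\in X^{p+2}\times X^p$ there are $L^2$ controls for which
$u(\cdot,T)=u_t(\cdot,T)=0$. The infimum of such $T$ is the \emph{minimal time},
denoted $T^*(a,S)\in[0,\infty]$.

It is proven in \cite{AE2} that $T^*(1,\{\pi\})=0$ for each of the four types of
boundary control, and for all $\al\in(0,1)$. In the conclusion of that paper, the
operators $u\mapsto(au_x)_x$ are singled out as lying beyond its methods. We ask
how far the controllability theorems extend to these operators. The answer
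depends on $\al$, and it includes a positive minimal time, which does not occur
for $a\equiv1$.

\subsection{Main Results}

For $\al<1/2$, set
$$s=1-2\al,\qquad K=\int_0^{\pi/2}t^{s}\sin t\,dt,$$
and define
\begin{equation}\label{dist}
d_a(x,y)=\frac{K}{\pi\rho}\Big|\int_y^xa(r)^{-1-\al}\,dr\Big|,\qquad
D(a,S)=\max_{x\in[0,\pi]}\ \inf_{y\in S}\ d_a(x,y).
\end{equation}
Thus $D(a,S)>0$ exactly when $S$ is not dense in $[0,\pi]$.

By a \emph{modulus} we mean a continuous increasing function $w$ on $[0,\pi]$,
with $w(0)=0$, for which the limit
$$\ell=\lim_{h\to0^+}\frac{w(h)}{h^{s}}\in[0,\infty]$$
exists. The set
$$\cC_w=\{a\in C[0,\pi]:\ a\geq1,\ \ |a(x)-a(y)|\leq w(|x-y|)
\mbox{ for all }x,y\}$$
is a complete metric space under the uniform distance.

Our first theorem is an upper bound for the minimal time.

\begin{thm}\label{upper}
Let $S$ be any control set.

A) If $\al\in[1/2,1)$, then $T^*(a,S)=0$ for every coefficient $a$.

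B) If $\al\in(0,1/2)$ and $w$ is a modulus with $\ell<\infty$, then
$$T^*(a,S)\leq\ell\,D(a,S)\qquad\mbox{for every }a\in\cC_w.$$
\end{thm}

The main result is that the bound in part B cannot be improved.

\begin{thm}\label{lower}
Assume $\al\in(0,1/2)$, and let $w$ be a modulus with $\ell\in(0,\infty]$. There
is a dense $G_\delta$ set $\cG\subset\cC_w$ such that, for every $a\in\cG$ and
every control set $S$ that is not dense in $[0,\pi]$,
$$T^*(a,S)=\ell\,D(a,S).$$
Moreover, for such $a$ and $S$ the state
\begin{equation}\label{bad}
u^0=0,\qquad u^1=\sum_{n\geq1}e^{-\om_n^\al}\f_n,
\end{equation}
whose components lie in every $X^p$, cannot be steered to zero in any time
$T<\ell\,D(a,S)$.
\end{thm}

For $0<\ell<\infty$, the number $\ell D(a,S)$ is the time in which a signal
leaving $S$ with speed $\pi\rho\,a(x)^{1+\al}/(K\ell)$ covers the whole beam. For
the purposes of null control, a generic beam of critical roughness therefore
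behaves as if it had a finite speed of propagation, proportional to the damping
constant.

For boundary controls, we obtain the following.

\begin{cor}\label{cor}
Assume $\al\in(0,1/2)$.

A) If a coefficient $a$ is H\"older continuous of some order greater than
$1-2\al$, then $T^*(a,\{\pi\})=0$.

B) If a coefficient $a$ is H\"older continuous of order $1-2\al$, with seminorm
$[a]$, then
$$T^*(a,\{\pi\})\leq\frac K\rho\,[a],$$
and $K$ cannot be replaced by a smaller constant. For every $T_0>0$ there is such
a coefficient with
$$T^*(a,\{\pi\})=T_0,\qquad T^*(a,\{0,\pi\})=T_0/2.$$

C) There are coefficients, uniformly as close to $1$ as we wish and H\"older
continuous of every order less than $1-2\al$, for which the beam is not
null-controllable in any time. This remains so if $f_0,g_0,f_\pi,g_\pi$ are all
used, together with an interior control on any non-dense open set.
\end{cor}

The rest of the paper is arranged as follows. Earlier work is discussed in the
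next subsection. In Section 2 we reduce the problem to a moment problem and prove
a complex window estimate that requires no separation of the frequencies. Its
hypothesis is a growth bound for an ordinary differential equation, which is
verified in Section 3. In Section 4 we construct coefficients whose
eigenfunctions decay at the fastest rate this bound allows. The results above are
proven in Section 5. Section 6 lists some open questions, and the appendix
contains the proof of a standard lemma on multipliers.

\subsection{Literature review}

For $a\equiv1$, interior null-controllability in any time was proven for
$\al<1/2$ by Edward \cite{Ed}, and for $\al<3/2$ by Avdonin, Edward and Ivanov
\cite{AEI}. Boundary control is treated in \cite{AE2} for $\al<1$ and in
\cite{AE} for $\al=1$. See also \cite{AE1} for plates and \cite{ES} for coupled
beams. The proofs in \cite{AEI} and \cite{AE2} rest on the window estimates of
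Seidman, Avdonin and Ivanov \cite{SAI}, which assume separated frequencies, and on
polynomial lower bounds for the observed eigenfunctions. For rough $a$ we have no
separation at our disposal, and Section 4 shows that such lower bounds can fail.

Miller \cite{Mi} deduced interior null-controllability for $1/2<\al<3/2$ from a
spectral inequality for sums of eigenfunctions. In one dimension, Alessandrini and
Escauriaza \cite{AlE} proved that inequality for measurable coefficients. The case
$\al>1/2$, $\cO\neq\emptyset$ of Theorem \ref{upper}A should therefore be regarded
as known. For the heat equation with rough coefficients, Martin, Rosier and Rouchon
\cite{MRR} solve the equation from Cauchy data at an endpoint, using Gevrey
functions of time. Section 2 is in a similar spirit. The additional difficulty
here is that $A^\al$ is non-local, so the wave number is not the square root of an
entire function of the frequency.

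The closest earlier examples are due to Castro and Zuazua \cite{CZ}. They
constructed densities, H\"older of every order less than one, for which waves
concentrate and observability fails for the undamped wave and Schr\"odinger
equations. Fanelli and Zuazua \cite{FZ} refined this for the wave equation in
classes close to Lipschitz. The resonance behind these examples, and the device of
choosing the solution first and the coefficient afterwards, go back to Colombini,
De Giorgi and Spagnolo \cite{CDS}. We use both, as well as their idea of measuring
energy with a regularized coefficient.

The exponent $1-2\al$ was found by Ghisi and Gobbino \cite{GG1} in a different
problem, the well-posedness of $u''+2\delta A^\al u'+c(t)Au=0$ with a coefficient
depending on time. Their critical counterexamples \cite{GG2} use Baire's theorem in
place of an iteration, and we follow them in this. The integral $K$ and the
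extremal profile in Section 4 come from Lebesgue's sharp bound for the Fourier
coefficients of a function with given modulus of continuity \cite{Le}. Minimal
times caused by a competition between dissipation and the decay of eigenfunctions
are known for Grushin equations, see \cite{BMM}.

We know of no earlier regularity threshold in $a$ for the controllability of
\eqref{beam}, and of no earlier example in which the roughness of $a$ gives this
equation a positive minimal time.

\section{Frequency set and a window estimate}

\subsection{Frequency set and moment problem}

We collect the controls in use into one function $\ff\in L^2(0,T;U)$, where
$U=\bC^m\times L^2(\cO)$ and $m\leq4$ is the number of boundary controls. The right
side of \eqref{modes} is then $\ff(t)\cdot b_n$, where the dot is the bilinear
pairing on $U$. The vector $b_n\in U$ is real. Its components are
$\om_n^2\beta_{n,y}$ for a control $f_y$, $-\beta_{n,y}$ for a control $g_y$, and
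$\f_n|_\cO$ for $F$.

Let $V_n=(\f_n,\ a\f_n'/\om_n)$. It solves, with $\om=\om_n$, the system
\begin{equation}\label{sys}
V'=\om J(x)V,\qquad J=\begin{pmatrix}0&1/a\\-1&0\end{pmatrix},\qquad\|J\|\leq1.
\end{equation}
Since $\int a|\f_n'|^2=\om_n^2$, we have $\|V_n\|_{L^2}^2\leq1+\|a\|_\infty$. By
\eqref{sys}, $\|V_n'\|_{L^2}\leq\om_n\|V_n\|_{L^2}$. Hence, with constants depending
only on an upper bound for $a$,
\begin{equation}\label{bn}
\max_{[0,\pi]}|V_n|\leq C\om_n,\qquad
\|b_n\|\leq C\om_n^3\sup_S|V_n|\leq C'\om_n^4.
\end{equation}

Let $\bK=\bZ\setminus\{0\}$, and extend $\om_k,\f_k,b_k,u_k$ to $k\in\bK$ as even
functions of $k$. The roots of $\lambda^2+\rho\om_n^{2\al}\lambda+\om_n^4=0$ are
$iz_{\pm n}$, where
$$z_k=\sgn(k)\,\om_k^2\sqrt{1-\tfrac{\rho^2}4\om_k^{4\al-4}}+i\sigma_k,\qquad
\sigma_k=\frac\rho2\,\om_k^{2\al}.$$
The square root is positive because $\om_k\geq1$ and $\rho<2$. So the frequencies
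$z_k$ are pairwise distinct, and
$$|z_k|=\om_k^2,\qquad z_{-k}=-\overline{z_k}.$$

Set $v_k=u_k'-iz_{-k}u_k$. Then \eqref{modes} is equivalent to
$v_k'=iz_kv_k+\ff\cdot b_k$, $k\in\bK$. By \eqref{bn}, $\max_{[0,T]}|v_k|$ grows at
most polynomially in $k$. Thus $(u,u_t)$ is well defined and continuous in $t$ with
values in $X^{p'+2}\times X^{p'}$, for some $p'\leq p$. The function $\ff$ is a null
control in time $T$ if and only if
\begin{equation}\label{moment}
\int_0^T\ff(T-t)\cdot b_k\,e^{iz_kt}\,dt=-v_k(0)\,e^{iz_kT},\qquad k\in\bK.
\end{equation}

\subsection{Recovering an eigenfunction from its observation}

Let $M(x,y;\om)$ be the matrix that takes $V(y)$ to $V(x)$ for solutions of
\eqref{sys}. It is continuous in all variables and entire in $\om$. For a
non-negative $\mu\in L^1(0,\pi)$, write
$$\mu[x,y]=\Big|\int_y^x\mu\Big|,\qquad
L(\mu,S)=\max_{x\in[0,\pi]}\ \inf_{y\in S}\ \mu[x,y].$$

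\noindent{\bf Definition.} We call $\mu$ a \emph{growth density} for $a$ if there is
$C_0$ such that
\begin{equation}\label{growth}
\|M(x,y;\om)\|\leq C_0\exp\Big(\frac\rho2\,\om^{2\al}\mu[x,y]\Big)
\qquad\mbox{for all }x,y\in[0,\pi],\ \om\geq1.
\end{equation}

\begin{lemma}\label{recover}
Let $\mu$ be a growth density for $a$, and let $\tau>L(\mu,S)$. There is a
holomorphic function $\Psi$ on $\bC\setminus\{0\}$, with values in the bounded
operators from $U$ to $L^2(0,\pi)$, such that $\Psi(\om_n)b_n=\f_n$ for all $n$, and
\begin{equation}\label{Psi}
\|\Psi(\zeta)\|\leq C\exp\Big(\frac\rho2\,\om^{2\al}\tau+C|\zeta-\om|\Big)
\qquad\mbox{for }|\zeta|\geq1,\ \om\geq1.
\end{equation}
\end{lemma}

Proof: For $\zeta\in\bC$, variation of parameters gives
$$M(x,y;\zeta)=M(x,y;\om)+(\zeta-\om)\int_y^xM(x,r;\om)J(r)M(r,y;\zeta)\,dr.$$
For $r$ between $x$ and $y$ we have $\mu[x,r]+\mu[r,y]=\mu[x,y]$. So \eqref{growth}
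and Gronwall's inequality give
\begin{equation}\label{cplx}
\|M(x,y;\zeta)\|\leq
C_0\exp\Big(\frac\rho2\,\om^{2\al}\mu[x,y]+\pi C_0|\zeta-\om|\Big).
\end{equation}
By compactness, we can divide $[0,\pi]$ into finitely many intervals $I$, each with
a point $y_I\in S$ such that $\sup_{x\in I}\mu[x,y_I]<\tau$. We define
$\Psi(\zeta)b$ separately on each $I$, starting from the identity
\begin{equation}\label{ident}
\f_n(x)=M_{11}(x,y;\om_n)\f_n(y)+\om_n^{-1}M_{12}(x,y;\om_n)(a\f_n')(y).
\end{equation}

Suppose $y_I\in\Gamma$. At $y=y_I$, one of the two terms in \eqref{ident} vanishes.
Hence $\f_n(x)$ equals a fixed scalar component of $b_n$ multiplied by
$\pm\om_n^{-j}M_{1i}(x,y_I;\om_n)$, where the sign, $i\in\{1,2\}$ and
$j\in\{0,1,2,3\}$ do not depend on $n$. We let $\Psi(\zeta)b$ on $I$ be the same
component of $b$ multiplied by $\pm\zeta^{-j}M_{1i}(x,y_I;\zeta)$.

Suppose $y_I\in\cO$. Choose $\eta\in C_c^\infty(\cO)$ with $\int\eta/a=1$, supported
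so near $y_I$ that $\mu[x,y]<\tau$ for $x\in I$ and $y\in\operatorname{supp}\eta$.
Multiply \eqref{ident} by $\eta(y)/a(y)$, integrate in $y$, and integrate the second
term by parts. Since $\partial_yM=-\om MJ(y)$, we have
$\partial_yM_{12}=-\om M_{11}/a$, and so
$$\f_n(x)=\int_\cO\Big(\frac{2\eta(y)}{a(y)}M_{11}(x,y;\om_n)
-\frac{\eta'(y)}{\om_n}M_{12}(x,y;\om_n)\Big)\f_n(y)\,dy.$$
We let $\Psi(\zeta)b$ on $I$ be this integral, with $\om_n$ replaced by $\zeta$ and
$\f_n|_\cO$ replaced by the $L^2(\cO)$ component of $b$.

In both cases, \eqref{Psi} follows from \eqref{cplx}. $\Box$

\subsection{Complex window estimate without separation}

The proof of the following standard lemma is recalled in the appendix.

\begin{lemma}\label{mult}
Let $\gamma\in(0,1)$ and $\delta>0$. There is $\phi\in C^\infty(\bR)$, supported in
$[0,\delta]$, such that $P(z)=\int\phi(t)e^{izt}dt$ satisfies $P(0)=1$ and
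\begin{equation}\label{P}
|P(z)|\leq C\exp\big(\delta|\Im z|-|z|^\gamma\big),\qquad z\in\bC.
\end{equation}
\end{lemma}

\begin{thm}\label{win}
Let $\mu$ be a growth density for $a$. Let $\tau>L(\mu,S)$ and $\delta>0$. There is a
constant $C$ such that every finite sum
$$Y(t)=\sum_{k\in\bK}c_kb_ke^{iz_kt}$$
satisfies
$$|c_k|\leq Ce^{(\tau+\delta)\sigma_k}\|Y\|_{L^2(0,\delta;U)},\qquad k\in\bK.$$
\end{thm}

The idea is to apply to $Y$ a multiplier that turns $b_k$ into $\f_k$ for all $z_k$
near a given $z_n$. The orthogonality of the $\f_k$ then isolates $c_n$, however close
the frequencies may be. The natural multiplier is holomorphic only near $z_n$, so we
replace it by a Taylor polynomial and absorb the error.

\medskip
Proof: Write $\|Y\|$ for the norm in $L^2(0,\delta;U)$. Fix exponents
$$\max(1,2\al)<\nu_1<\nu_2<2\gamma<2,$$
take $P$ from Lemma \ref{mult}, and set
$$\|c\|_*=\max_{k\in\bK}|c_k|\exp(-\om_k^{\nu_1}).$$
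Constants below, and the meaning of ``large $n$'', do not depend on $(c_k)$.

We will use the following observation. Let $Q$ be a polynomial whose coefficients are
scalars, or bounded operators from $U$ to $L^2(0,\pi)$. Let $z'\in\bC$ and
$G(z)=Q(z)P(z-z')$. Then $G(z)=\int_0^\delta\check G(t)e^{izt}dt$, where
$\check G=Q(i\partial_t)(\phi(t)e^{-iz't})$. By Fourier inversion,
$\|\check G(t)\|\leq\int_\bR\|G(\xi)\|d\xi$. Therefore
\begin{equation}\label{test}
\Big\|\sum_kc_kG(z_k)b_k\Big\|=\Big\|\int_0^\delta\check G(t)Y(t)\,dt\Big\|
\leq\sqrt\delta\,\|Y\|\int_\bR\|G(\xi)\|\,d\xi.
\end{equation}

\emph{Step 1: the wave number as a function of the frequency.} Let $n>0$ be large, and
write $\om=\om_n$ and $r=\om^2/10$. Using principal branches, set
$$Z(\zeta)=\zeta^2\sqrt{1-\tfrac{\rho^2}4\zeta^{4\al-4}}+\frac{i\rho}2\zeta^{2\al},$$
so that $Z(\om_k)=z_k$ for $k>0$. As $\om\to\infty$, the function
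$\xi\mapsto\om^{-2}Z(\om\xi)$ tends to $\xi^2$ uniformly on the disc $|\xi-1|\leq3/4$.
Hence, for large $n$, we have $\Re Z'\geq\om/2$ on the disc
$\Delta=\{|\zeta-\om|\leq\om/2\}$. It follows that
$$|Z(\zeta)-Z(\zeta')|\geq\frac\om2|\zeta-\zeta'|,\qquad\zeta,\zeta'\in\Delta.$$
By Rouch\'e's theorem, $Z|_\Delta$ has a holomorphic inverse $\zeta_n$ on
$\{|z-z_n|<\om^2/4\}$, and $|\zeta_n(z)-\om|\leq2|z-z_n|/\om$.

Let $\cN_n=\{k\in\bK:|z_k-z_n|\leq r\}$. For large $n$ we have $\Re z_n>r$, so every
$k\in\cN_n$ is positive. For such $k$ we also have
$|\om_k^2-\om^2|=\big||z_k|-|z_n|\big|\leq r$. Thus $\om_k\in\Delta$, and
$\zeta_n(z_k)=\om_k$. By Lemma \ref{recover}, the function $\Phi_n=\Psi\circ\zeta_n$
satisfies
\begin{equation}\label{Phi1}
\Phi_n(z_k)b_k=\f_k,\qquad k\in\cN_n,
\end{equation}
and
\begin{equation}\label{Phi2}
\|\Phi_n(z)\|\leq C\exp\big(\tau\sigma_n+C|z-z_n|/\om\big),\qquad|z-z_n|\leq2r.
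\end{equation}
For large $n$, the right side of \eqref{Phi2} is at most $\exp(\om^{\nu_1})$.

\emph{Step 2: an entire multiplier.} Let $Q_n$ be the Taylor polynomial of $\Phi_n$ at
$z_n$ of degree $N=\lceil\om^{\nu_2}\rceil$. By Cauchy's estimates, the $j$th Taylor
coefficient of $\Phi_n$ has norm at most $\exp(\om^{\nu_1})(2r)^{-j}$. Write
$d=|z-z_n|$. For large $n$ we obtain
\begin{align}
\|Q_n(z)-\Phi_n(z)\|&\leq\exp(\om^{\nu_1})\,2^{-N}\leq\exp(-\om^{\nu_2}/2),
&& d\leq r,\label{near}\\
\|Q_n(z)\|&\leq2\exp(\om^{\nu_1})(d/r)^N\leq\exp(d^\gamma/4),
&& d\geq r.\label{far}
\end{align}
The last inequality holds because $N\log(d/r)\leq\gamma^{-1}Nr^{-\gamma}d^\gamma$, and
both $N$ and $\om^{\nu_1}$ are $o(r^\gamma)$.

For $d\leq r$ we have $d/\om\leq\om^{1-2\gamma}d^\gamma$, and $\om^{1-2\gamma}\to0$.
Hence \eqref{Phi2}, \eqref{near} and \eqref{far} show that
$\|Q_n(z)\|\leq C\exp(\tau\sigma_n+d^\gamma/4)$ for all $z$. Set
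$G_n(z)=Q_n(z)P(z-z_n)$. By \eqref{P},
\begin{equation}\label{Greal}
\|G_n(\xi)\|\leq C\exp\Big((\tau+\delta)\sigma_n-\tfrac34|\xi-z_n|^\gamma\Big),
\qquad\xi\in\bR.
\end{equation}

\emph{Step 3: the error.} Define
$$E_{n,k}=\begin{cases}
G_n(z_k)b_k-P(z_k-z_n)\f_k,&k\in\cN_n,\\
G_n(z_k)b_k,&k\notin\cN_n,
\end{cases}
\qquad\quad
\ep_n=\sum_{k\in\bK}\|E_{n,k}\|\exp(\om_k^{\nu_1}).$$
We claim that $\ep_n\to0$.

If $k\in\cN_n$, then $0<k\leq\om_k\leq2\om$. By \eqref{bn}, \eqref{P}, \eqref{Phi1} and
\eqref{near}, these indices contribute at most $C\exp(C\om^{\nu_1}-\om^{\nu_2}/2)$ in
total. This tends to zero.

If $k\notin\cN_n$, then $d=|z_k-z_n|$ satisfies $\om^2\leq10d$ and
$\om_k^2\leq d+\om^2\leq11d$. Hence
$$\|b_k\|\exp\big(\om_k^{\nu_1}+\delta|\sigma_k-\sigma_n|\big)
\leq C\exp(Cd^{\nu_1/2})\leq C'\exp(d^\gamma/4).$$
By \eqref{P} and \eqref{far}, the $k$th term of $\ep_n$ is at most
$C\exp(-d^\gamma/2)$. Since $d\geq(n^2+k^2)/21$, the sum of these terms also tends to
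zero. This proves the claim.

Fix $n_0$ so that the preceding estimates hold, and $\ep_n\leq1/2$, for all $n>n_0$.
The functions $\f_k$, $k\in\cN_n$, are orthonormal, and $P(0)=1$. Taking the inner
product with $\f_n$, we see that every finitely supported sequence $(c_k)$ satisfies
\begin{equation}\label{key}
|c_n|\leq\Big\|\sum_kc_kG_n(z_k)b_k\Big\|+\frac12\|c\|_*,\qquad n>n_0.
\end{equation}
The function $\overline Y$ is a sum of the same form as $Y$, with coefficients
$\overline{c_{-k}}$. So \eqref{test}, \eqref{Greal} and \eqref{key} give
$$|c_{\pm n}|\leq Ce^{(\tau+\delta)\sigma_n}\|Y\|+\frac12\|c\|_*,\qquad n>n_0.$$
The theorem will follow once we show that
\begin{equation}\label{rough}
\|c\|_*\leq C\|Y\|.
\end{equation}

\emph{Step 4: proof of \eqref{rough}.} Let $\Pi(z)=\prod_{0<|j|\leq n_0}(z-z_j)$, and
set $\tilde c_k=\Pi(z_k)c_k$. By \eqref{Greal},
$$\int_\bR|\Pi(\xi)|\,\|G_n(\xi)\|\,d\xi
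\leq C\om_n^{4n_0}e^{(\tau+\delta)\sigma_n}\leq C'\exp(\om_n^{\nu_1}),\qquad n>n_0.$$
Apply \eqref{key} to $(\tilde c_k)$, and \eqref{test} to $G=\Pi G_n$. Since
$|\Pi(z_{-k})|=|\Pi(z_k)|$, the negative indices can again be treated by conjugation.
We get
$$|\tilde c_k|\leq C\exp(\om_k^{\nu_1})\|Y\|+\frac12\|\tilde c\|_*,\qquad|k|>n_0.$$
The remaining $\tilde c_k$ vanish, and $\|\tilde c\|_*$ is finite. Hence
$\|\tilde c\|_*\leq2C\|Y\|$. The $z_k$ are distinct and tend to infinity, so
$\inf_{|k|>n_0}|\Pi(z_k)|>0$. Therefore
\begin{equation}\label{high}
|c_k|\leq C\exp(\om_k^{\nu_1})\|Y\|,\qquad|k|>n_0.
\end{equation}

Finally, let $0<|j|\leq n_0$, and apply \eqref{test} to the scalar function
$G(z)=P(z-z_j)\Pi(z)/(z-z_j)$. By \eqref{P}, we have
$|G(z_k)|\leq C\exp(-\om_k^{2\gamma}/2)$. So \eqref{bn} and \eqref{high} give
$$|c_j|\,|\Pi'(z_j)|\,\|b_j\|
\leq C\|Y\|+\sum_{|k|>n_0}|c_k|\,|G(z_k)|\,\|b_k\|\leq C'\|Y\|.$$
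Here $\Pi'(z_j)\neq0$, and $b_j\neq0$ because $\Psi(\om_j)b_j=\f_j$. This proves
\eqref{rough}. $\Box$

\section{Growth densities}

We use Pr\"ufer coordinates. Let $\kappa$ be a positive $C^1$ function on a closed
subinterval of $[0,\pi]$, and write
$$V=R\,\big(\kappa^{1/2}\sin\theta,\ \kappa^{-1/2}\cos\theta\big),\quad R>0,
\qquad q=\frac1{a\kappa^2}-1.$$
For real $\om$, a direct computation shows that $V$ solves \eqref{sys} if and only if
\begin{align}
\theta'&=\om\kappa\,(1+q\cos^2\theta)-\frac{\kappa'}{2\kappa}\sin2\theta,\label{th}\\
(\log R)'&=\frac{\om\kappa q}2\sin2\theta+\frac{\kappa'}{2\kappa}\cos2\theta.\label{R}
\end{align}
Every non-zero real solution has this form, and $|V|/R$ lies between two positive
constants that depend only on $\kappa$. Since $M$ is a real matrix, to prove
\eqref{growth} it suffices to bound $|\log R(x)-\log R(y)|$.

\begin{prop}\label{dens}
A) If $\al\geq1/2$, then every coefficient has growth densities of arbitrarily small
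$L^1$ norm.

B) Let $\al<1/2$, let $w$ be a modulus with $\ell<\infty$, and let $a\in\cC_w$. For
every $\ell'>\ell$, the function
$$\mu=\frac{K\ell'}{\pi\rho}\,a^{-1-\al}$$
is a growth density for $a$.
\end{prop}

Proof of part A: Let $\kappa$ be smooth on $[0,\pi]$, with values in
$[\|a\|_\infty^{-1/2},1]$, and set $\mu=\kappa|q|/\rho$. For $\om\geq1$ we have
$\om\leq\om^{2\al}$, so \eqref{R} gives
$|(\log R)'|\leq\frac\rho2\om^{2\al}\mu+C$. Hence $\mu$ is a growth density. Its $L^1$
norm tends to zero as $\kappa\to a^{-1/2}$ in $L^1$.

\medskip
Proof of part B: Fix $\ell_1\in(\ell,\ell')$. Divide $[0,\pi]$ into finitely many closed
intervals, so short that on each of them
$$|a(x)-a(y)|\leq\ell_1|x-y|^s\qquad\mbox{and}\qquad\ell_1(a_+/a_-)^3\leq\ell'.$$
Here $a_+$ and $a_-$ are the maximum and minimum of $a$ on the interval. Across
consecutive intervals the matrices $M$ multiply and the numbers $\mu[x,y]$ add. So it
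is enough to prove \eqref{growth} when $x$ and $y$ lie in the same interval.

On that interval, take the constant $\kappa=a_+^{-1/2}$. Then $q=a_+/a-1\geq0$, and by
\eqref{th},
\begin{equation}\label{speed}
\om\kappa\leq\theta'\leq\om\kappa\,a_+/a_-.
\end{equation}
We may therefore use $\theta$ as the independent variable, and
$$\frac{d\log R}{d\theta}=H(q,\theta):=\frac{q\sin2\theta}{2(1+q\cos^2\theta)}.$$
For $q\geq0$ we have $|\partial_qH|\leq\frac12|\sin2\theta|$. For fixed $q$, the
function $H$ is odd in $\theta$ about each point $\theta_j=j\pi/2$, $j\in\bZ$.

Suppose the cell $[\theta_j-\pi/4,\theta_j+\pi/4]$ lies between $\theta(x)$ and
$\theta(y)$. For $0<t<\pi/4$, pair the two points whose phases are $\theta_j\pm t$. By
\eqref{speed}, their distance is at most $2t/(\om\kappa)$. So the values of $q$ at these
points differ by at most $a_+a_-^{-2}\ell_1\big(2t/(\om\kappa)\big)^s$. Hence the
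increment of $\log R$ over the cell has absolute value at most
$$\frac{a_+\ell_1}{a_-^2(\om\kappa)^s}\int_0^{\pi/4}\frac12(2t)^s\sin2t\,dt
=\frac{a_+\ell_1K}{4a_-^2(\om\kappa)^s}.$$
By \eqref{speed}, there are at most $\frac2\pi\om\kappa(a_+/a_-)|x-y|$ such cells. At
most two incomplete cells remain, and their contribution is bounded independently of
$\om$. Since $1-s=2\al$ and $\kappa^{2\al}=a_+^{-\al}$, we obtain
$$\Big|\log\frac{R(x)}{R(y)}\Big|
\leq C+\frac{K\ell_1}{2\pi}\Big(\frac{a_+}{a_-}\Big)^3a_+^{-1-\al}\,\om^{2\al}|x-y|
\leq C+\frac\rho2\,\om^{2\al}\mu[x,y].\qquad\Box$$

\section{Coefficients with concentrated eigenfunctions}

In this section $\al<1/2$, and $w$ is a modulus with $\ell\in(0,\infty]$. We fix either
the Dirichlet or the Neumann case. Let $x_*\in[0,\pi]$, $\ell_0\in(0,\ell)$ and
$j\in\bN$. Denote by $\cG(x_*,\ell_0,j)$ the set of $a\in\cC_w$ for which there is
$n\geq j$ such that
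\begin{equation}\label{conc}
|V_n(x)|<\exp\Big(-\sigma_n\big(\ell_0\,d_a(x,x_*)-1/j\big)\Big)
\qquad\mbox{for all }x\in[0,\pi].
\end{equation}

\begin{prop}\label{baire}
The set $\cG(x_*,\ell_0,j)$ is open and dense in $\cC_w$.
\end{prop}

Proof: For fixed $n$, the min-max principle shows that $\om_n$ depends continuously on
$a$ in the uniform norm. The function $V_n$ is a normalized column of
$M(\cdot,0;\om_n)$, so $|V_n|\in C[0,\pi]$ also depends continuously on $a$. The same
holds for $d_a$. Hence \eqref{conc} is an open condition.

For density, it suffices to approximate those $a_0\in C^\infty[0,\pi]$ that satisfy,
for some $\ep>0$,
\begin{equation}\label{a0}
a_0\geq1+\ep,\qquad|a_0(x)-a_0(y)|\leq(1-\ep)\,w(|x-y|).
\end{equation}
Indeed, such functions are dense in $\cC_w$. To see this, extend $a\in\cC_w$ to $\bR$ by
its endpoint values, mollify it to get $\tilde a$, and take
$a_0=1+\ep+(1-\ep)(\tilde a-1)$. We now fix $a_0$ as in \eqref{a0}, and set
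$\kappa=a_0^{-1/2}$.

\emph{Step 1: the profile.} Let
$$W_0(\theta)=\tfrac12\sgn(\xi)|\xi|^s,\qquad\mbox{where }\xi=\arcsin(\sin2\theta).$$
The map $\xi\mapsto\sgn(\xi)|\xi|^s$ has H\"older constant $2^{1-s}$ of order $s$, and
$\theta\mapsto\xi$ has Lipschitz constant $2$. So $W_0$ is $\pi$-periodic, with H\"older
constant at most $1$ of order $s$. The mean value of $W_0(\theta)\sin2\theta$ is
$$\frac4\pi\int_0^{\pi/4}\frac12(2\theta)^s\sin2\theta\,d\theta=\frac K\pi.$$
Fix $\ell_1\in(\ell_0,\ell)$. Mollifying $W_0$ and multiplying by a constant close to
$\ell_0$, we obtain a smooth $\pi$-periodic $W$ with
\begin{equation}\label{W}
|W(\theta_1)-W(\theta_2)|\leq\ell_1|\theta_1-\theta_2|^s,\qquad
\frac1\pi\int_0^\pi W(\theta)\sin2\theta\,d\theta=\frac{\ell_0K}\pi.
\end{equation}
Choose also a smooth $\psi:[0,\pi]\to[-1,1]$ such that
\begin{equation}\label{psi}
\frac{\ell_0K}{\pi\rho}\int_0^\pi|\psi(x)-\sgn(x-x_*)|\,dx<\frac1{2j}.
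\end{equation}
From now on $\om$ is a large parameter. Constants do not depend on $\om$, and error
terms are uniform in $x$.

\emph{Step 2: the coefficient.} Set
$$\hat a(x,\theta)=a_0(x)+(\om\kappa(x))^{-s}\psi(x)W(\theta).$$
Substitute $q=a_0(x)/\hat a(x,\theta)-1$ in \eqref{th}. This gives a differential
equation for $\theta$ alone, whose right side is smooth, and periodic in $\theta$. Solve
it on $[0,\pi]$, with $\theta(0)=0$ in the Dirichlet case and $\theta(0)=\pi/2$ in the
Neumann case. Then define
$$a^\om(x)=\hat a(x,\theta(x)),$$
and determine $R$ from \eqref{R}. The resulting $V$ solves \eqref{sys} for the
coefficient $a^\om$. We have
\begin{equation}\label{asym}
a^\om=a_0+O(\om^{-s}),\qquad\theta'=\om\kappa\,\big(1+O(\om^{-s})\big).
\end{equation}
The number $\theta(\pi)-\theta(0)$ is a continuous function of $\om$ that tends to
infinity. So it lies in $\pi\bZ$ for arbitrarily large $\om$, and we keep only these
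values. For them, $V$ satisfies the boundary condition at both ends. Thus $\om=\om_n$
for the coefficient $a^\om$ and some $n$, and $V$ is a multiple of $V_n$. By
\eqref{weyl}, $n\geq j$ when $\om$ is large.

\emph{Step 3: $a^\om\in\cC_w$ for large $\om$.} By \eqref{a0} and \eqref{asym},
$a^\om\geq1$. Let $h=|x-y|$. By \eqref{asym},
$$|\theta(x)-\theta(y)|\leq\om\kappa(x)\,h\,(1+Ch+C\om^{-s}).$$
So \eqref{W} gives
$$|a^\om(x)-a^\om(y)|\leq Ch+\ell_1(1+Ch+C\om^{-s})\,h^s.$$
Since $s<1$ and $\ell_1<\ell$, there is $h_0>0$ such that the right side is at most
$w(h)$ for all $h\leq h_0$ and all large $\om$. For $h\geq h_0$, \eqref{a0} and
\eqref{asym} give
$$|a^\om(x)-a^\om(y)|\leq(1-\ep)w(h)+C\om^{-s}.$$
This is at most $w(h)$ as soon as $C\om^{-s}\leq\ep\,w(h_0)$.

\emph{Step 4: decay of the eigenfunction.} We have
$q=-a_0^{-1}(\om\kappa)^{-s}\psi W(\theta)+O(\om^{-2s})$. Hence \eqref{R} becomes
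$$(\log R)'=-\frac12\,\om^{2\al}
\Big(\psi\,a_0^{-1-\al}\,W(\theta)\sin2\theta+o(1)\Big).$$
By \eqref{W}, we can write $W(\theta)\sin2\theta=\ell_0K/\pi+B'(\theta)$, with $B$ smooth
and periodic. By \eqref{asym} and an integration by parts,
$$\int_{x_*}^x\psi\,a_0^{-1-\al}B'(\theta)\,dr
=\int_{x_*}^x\frac{\psi\,a_0^{-1-\al}}{\om\kappa}\,\frac d{dr}B(\theta(r))\,dr
+O(\om^{-s})=O(\om^{-s}).$$
Using \eqref{psi}, and the uniform convergence of $d_{a^\om}$ to $d_{a_0}$, we conclude
that
\begin{align*}
\log\frac{R(x)}{R(x_*)}
&=-\sigma_n\Big(\frac{\ell_0K}{\pi\rho}\int_{x_*}^x\psi\,a_0^{-1-\al}\,dr+o(1)\Big)\\
&\leq-\sigma_n\Big(\ell_0\,d_{a^\om}(x,x_*)-\frac1{2j}+o(1)\Big).
\end{align*}
By \eqref{bn}, $|V_n(x)|\leq C\om\,R(x)/R(x_*)$. Since $\log\om=o(\sigma_n)$, the
inequality \eqref{conc} holds for large $\om$. Thus $a^\om\in\cG(x_*,\ell_0,j)$, and
$a^\om\to a_0$ uniformly. $\Box$

\section{Null-controllability results}

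\subsection{Proof of Theorem \ref{upper}}

We first show that for every growth density $\mu$,
\begin{equation}\label{TL}
T^*(a,S)\leq L(\mu,S).
\end{equation}
Let $T>L(\mu,S)$, and choose $\tau>L(\mu,S)$ and $\delta>0$ with $\tau+\delta<T$. Let
$(u^0,u^1)\in X^{p+2}\times X^p$. Then
$$|v_k(0)|\leq\om_k^{-p}\big(\|u^0\|_{X^{p+2}}+\|u^1\|_{X^p}\big).$$
On the finite sums $Y=\sum c_kb_ke^{iz_kt}$, define
$$\Lambda(Y)=-\sum_kc_kv_k(0)e^{iz_kT}.$$
By Theorem \ref{win}, $\Lambda$ is well defined and
$$|\Lambda(Y)|\leq C\,\|Y\|_{L^2(0,T;U)}
\sum_{k\in\bK}|v_k(0)|\,e^{-(T-\tau-\delta)\sigma_k}.$$
The series converges by \eqref{weyl}, since $\al>0$. By the Riesz representation
theorem, there is $\ff\in L^2(0,T;U)$ with $\Lambda(Y)=\int_0^T\ff(T-t)\cdot Y(t)\,dt$ for
all such $Y$, and
$$\|\ff\|_{L^2(0,T;U)}\leq C\big(\|u^0\|_{X^{p+2}}+\|u^1\|_{X^p}\big).$$
Taking $Y=b_ke^{iz_kt}$ gives \eqref{moment}, so $\ff$ is a null control. If the initial
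data are real, then so is its real part. This proves \eqref{TL}.

Part A now follows from Proposition \ref{dens}A, because $L(\mu,S)\leq\|\mu\|_{L^1}$. For
the density in Proposition \ref{dens}B we have $L(\mu,S)=\ell'D(a,S)$. Letting $\ell'$
decrease to $\ell$ proves part B. $\Box$

\subsection{Proof of Theorem \ref{lower}}\label{pflower}

Let $\cG$ be the intersection of the sets $\cG(x_*,\ell_0,j)$ over rational
$x_*\in[0,\pi]$, rational $\ell_0\in(0,\ell)$, all $j\in\bN$, and both types of boundary
condition. By Proposition \ref{baire} and Baire's theorem, $\cG$ is a dense $G_\delta$
subset of $\cC_w$.

Let $a\in\cG$, let $S$ be a control set that is not dense, and let $0<T<\ell D(a,S)$.
Choose rational $x_*$ and $\ell_0<\ell$ such that
$$T_1:=\ell_0\inf_{y\in S}d_a(x_*,y)>T.$$
By \eqref{bn} and \eqref{conc}, for each $j$ there is $n=n_j\geq j$ with
\begin{equation}\label{small}
\|b_n\|\leq C\om_n^3\,e^{-(T_1-1/j)\sigma_n}.
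\end{equation}
Suppose that $\ff$ steers the state \eqref{bad} to zero in time $T$. For this state,
$v_n(0)=e^{-\om_n^\al}$. So \eqref{moment} and the Cauchy--Schwarz inequality give
\begin{equation}\label{large}
e^{-\om_n^\al-T\sigma_n}\leq\sqrt T\,\|\ff\|_{L^2(0,T;U)}\|b_n\|,\qquad n\in\bN.
\end{equation}
Since $\om_n^\al+\log\om_n=o(\sigma_n)$ and $T<T_1$, the estimates \eqref{small} and
\eqref{large} are incompatible for large $j$.

Hence $T^*(a,S)\geq\ell D(a,S)$. If $\ell=\infty$, this completes the proof. If
$\ell<\infty$, the opposite inequality is Theorem \ref{upper}B. $\Box$

\subsection{Proof of Corollary \ref{cor}}

For part A, apply Theorem \ref{upper}B with $w(h)=Ch^r$ and $r>s$, so that $\ell=0$.

For part B, note from \eqref{dist} that
\begin{equation}\label{ends}
D(a,\{\pi\})=\frac K{\pi\rho}\int_0^\pi a^{-1-\al}dx\leq\frac K\rho,\qquad
D(a,\{0,\pi\})=\frac12D(a,\{\pi\}).
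\end{equation}
If $[a]>0$, the upper bound follows from Theorem \ref{upper}B with $w(h)=[a]h^s$. If
$[a]=0$, it follows from part A.

Now let $w(h)=\ell h^s$, with $0<\ell<\infty$. The constant $1$ belongs to $\cC_w$, so
$\cG$ contains coefficients $a$ arbitrarily close to $1$. They satisfy $[a]\leq\ell$,
while $T^*(a,\{\pi\})=\ell D(a,\{\pi\})$ is arbitrarily close to $K\ell/\rho$. Thus $K$ is
the best constant.

Given $T_0>0$, take $\ell$ so large that one of these coefficients has
$T^*(a,\{\pi\})\geq T_0$. For $c\geq1$ and $S=\{\pi\}$ or $\{0,\pi\}$, we claim that
\begin{equation}\label{scale}
T^*(ca,S)=c^{-\al}\ell\,D(a,S).
\end{equation}
We have $ca\in\cC_{cw}$ and $D(ca,S)=c^{-1-\al}D(a,S)$, so Theorem \ref{upper}B gives the
upper bound. Replacing $a$ by $ca$ leaves $\f_n$ unchanged, multiplies $\sigma_n$ by
$c^\al$, and changes $\om_n$ and $\|b_n\|$ by factors bounded independently of $n$. The
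comparison of \eqref{small} with \eqref{large} therefore excludes null-controllability
whenever $c^\al T<\ell D(a,S)$. This proves \eqref{scale}. It remains to choose $c$ so
that $T^*(ca,\{\pi\})=T_0$, and to use \eqref{ends}.

For part C, take $w(h)=h^s\log(\pi e^{1/s}/h)$. This is a modulus with $\ell=\infty$, and
every element of $\cC_w$ is H\"older continuous of each order less than $s$. By Theorem
\ref{lower}, any $a\in\cG$ close to $1$ has the required properties. $\Box$

\section{Conclusion}

For bounded $a\geq1$ and $0<\rho<2$, the results can be summarized as follows.

1- The boundary null-controllability in arbitrary time proven in \cite{AE2} extends to all
measurable coefficients if $\al\in[1/2,1)$, and for no $\al\in(0,1/2)$. In the Neumann case
this is understood modulo constants.

2- For $\al<1/2$, the critical H\"older exponent is $1-2\al$. Below it, null-controllability
can fail in every time from every non-dense control set.

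3- At the critical exponent the minimal time is finite. For a generic coefficient in
$\cC_w$, $w(h)=\ell h^{1-2\al}$, it equals $\ell D(a,S)$, and a control at the second endpoint
halves it.

\medskip
We leave the following questions open.

A) For $a\in\cG$ and $0<\ell<\infty$, is the beam null-controllable at the time $T=T^*(a,S)$
itself?

B) For a non-generic coefficient of critical regularity, Theorem \ref{upper} gives only an
upper bound. Is there a formula for $T^*(a,S)$ in terms of $M$ that is valid for every $a$?

C) Lemma \ref{recover} is one-dimensional. What is the regularity threshold for a
structurally damped plate?

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{mult}:} Fix $\gamma'\in(\gamma,1)$, and let
$\delta_j=cj^{-1/\gamma'}$, with $c$ chosen so that $\sum_{j\geq1}\delta_j=\delta$. The
infinite convolution of the uniform probability measures on the intervals $[0,\delta_j]$ is
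a probability measure on $[0,\delta]$. Its transform is
$$P(z)=\prod_{j\geq1}\frac1{\delta_j}\int_0^{\delta_j}e^{izt}\,dt.$$
The $j$th factor has modulus at most
$e^{\delta_j|\Im z|}\min\big(1,\,2/(\delta_j|z|)\big)$. The minimum is at most $1/e$ for
$j\leq(c|z|/2e)^{\gamma'}$. Hence
$$|P(z)|\leq\exp\Big(\delta|\Im z|+1-(c|z|/2e)^{\gamma'}\Big),$$
which implies \eqref{P}. In particular $P$ decays rapidly on $\bR$, so the measure has a
smooth density $\phi$. $\Box$

\begin{thebibliography}{99}

\bibitem{AlE} G. Alessandrini and L. Escauriaza, Null-controllability of one-dimensional
parabolic equations, ESAIM Control Optim. Calc. Var. 14 (2008).

\bibitem{AE} S. Avdonin and J. Edward, Boundary null-controllability for the beam equation
with classical structural damping, arXiv:2605.14371.

\bibitem{AE1} S. Avdonin and J. Edward, A symmetry formula for the spectral fractional
Laplacian, and applications to boundary controllability for plate equation with structural
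damping, arXiv:2606.01383.

\bibitem{AE2} S. Avdonin and J. Edward, Null-controllability for the beam equation with
structural damping. Part 2: Integration by parts for fractional Laplacians and boundary
control, arXiv:2606.11433.

\bibitem{AEI} S. Avdonin, J. Edward and S. Ivanov, Null-controllability for the beam equation
with structural damping. Part 1. Distributed control, arXiv:2401.14987.

\bibitem{BMM} K. Beauchard, L. Miller and M. Morancey, 2D Grushin-type equations: minimal time
and null controllable data, J. Differential Equations 259 (2015).

\bibitem{CZ} C. Castro and E. Zuazua, Concentration and lack of observability of waves in
highly heterogeneous media, Arch. Ration. Mech. Anal. 164 (2002).

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, Sur les \'equations hyperboliques
avec des coefficients qui ne d\'ependent que du temps, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)
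6 (1979).

\bibitem{Ed} J. Edward, Ingham-type inequalities for complex frequencies and applications to
control theory, J. Math. Anal. Appl. 324 (2006).

\bibitem{ES} J. Edward and Y. Simpore, Boundary null controllability of weakly coupled
structurally damped beams, arXiv:2609.07806.

\bibitem{FZ} F. Fanelli and E. Zuazua, Weak observability estimates for 1-D wave equations with
rough coefficients, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32 (2015).

\bibitem{GG1} M. Ghisi and M. Gobbino, Linear hyperbolic equations with time-dependent
propagation speed and strong damping, arXiv:1408.3499.

\bibitem{GG2} M. Ghisi and M. Gobbino, Critical counterexamples for linear wave equations with
time-dependent propagation speed, J. Differential Equations 269 (2020).

\bibitem{Le} H. Lebesgue, Sur la repr\'esentation trigonom\'etrique approch\'ee des fonctions
satisfaisant \`a une condition de Lipschitz, Bull. Soc. Math. France 38 (1910).

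\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of one-dimensional
parabolic equations by the flatness approach, SIAM J. Control Optim. 54 (2016).

\bibitem{Mi} L. Miller, Non-structural controllability of linear elastic systems with
structural damping, J. Funct. Anal. 236 (2006).

\bibitem{SAI} T. Seidman, S. Avdonin and S. Ivanov, The ``window problem'' for series of
complex exponentials, J. Fourier Anal. Appl. 6 (2000).

\end{thebibliography}

\end{document}
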